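# Instance-optimal deterministic planning with hybrid inputs and dwell-time constraints, under strict Lipschitz and reward bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted control of Lipschitz systems with a scalar continuous input and a discrete mode subject to a minimum dwell time. The discount factor times the Lipschitz constant of the dynamics is assumed to be below one. In this setting, Lal, Morărescu, Daafouz and Buşoniu bound the error of two optimistic planners by means of a branching factor. We replace that factor by the size $\mathcal N(\varepsilon)$ of a smallest adaptive partition of the state-input space, and give a deterministic planner that certifies accuracy $\varepsilon$ with $O(\mathcal N(\varepsilon))$ model calls. On every single problem whose Lipschitz bounds and upper reward bound are strict, every deterministic planner with a guarantee needs $\Omega(\mathcal N(\varepsilon))$ calls. There, randomization saves at most a factor $O(\log(1/\varepsilon))$, and sometimes saves that much. The constants depend on the state dimension but not on the dwell time. We also determine, asymptotically within a factor of two, the minimax error over all dimensions and norms, including its dependence on the dwell time.

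## I. Introduction

This paper concerns the computation needed for near-optimal control of a system driven by a continuous input and one of $p+1$ modes. After each switch, the mode must be held for at least $\Delta$ steps. Such constraints arise when an actuator or a communication network cannot be reconfigured at every sample.

For nonlinear Lipschitz systems, Lal et al. [1] proposed the optimistic planners OPHIS$\Delta$ and SOPHIS$\Delta$, building on [2]–[4]. Their Theorem 4 gives a range for a branching factor $\mathcal K$, which then determines their convergence rates. For $\mathcal K>1$, the error bound after $n$ model calls has the form $\exp(-c\sqrt{\log n})$. They give no lower bounds on the cost of planning.

Other work exploits similarity between states. Graph search can reduce the branching factor [5], and Lipschitz upper bounds on values give polynomial worst-case rates in fixed dimension [6]. Adaptive partitions give problem-dependent upper bounds [7]. For finite deterministic systems with noisy rewards, [8] obtains upper and lower bounds that match up to horizon and logarithmic factors. In static Lipschitz maximization, the cost of certification on each function was determined up to a constant in one dimension [9], and up to a logarithm in any dimension [10]; see also [11]. We claim no novelty for the static problem.

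Our first contribution (C1) is COP$\Delta$, Cell-based Optimistic Planning with dwell time. It uses the value bounds of [6], but it builds its paths from stored transitions and calls the model at most once per path on average.

The second and main contribution (C2) is Theorem 8. Under the assumptions of [1], COP$\Delta$ certifies accuracy $\varepsilon$ with $O(\mathcal N(\varepsilon))$ calls. If the Lipschitz bounds and the upper reward bound are strict, any deterministic planner that guarantees accuracy $\varepsilon$ on the problem class needs $\Omega(\mathcal N(\varepsilon))$ calls on the given problem, even if it was designed for that problem. This is instance optimality in the sense of [12], with no logarithmic loss. Against randomized planners, at most one logarithm is lost.

These constants depend on the state dimension, whereas the rates of [1] do not. We therefore also determine (C3) the minimax error over all dimensions and norms, within an asymptotic factor of two (Theorem 9).

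The key new step is a lower-bound construction that folds the continuous input. It forces a planner to call the model at every relevant scale around near-optimal trajectories, so that the costs of the different scales add up.

Section II states the problem and Section III presents the algorithm. Section IV contains the analysis, Section V gives two examples, and Section VI concludes.

## II. Preliminaries

Let $X\subseteq\mathbb R^m$ carry any norm, fix $x_0\in X$, and consider
$$x_{k+1}=f(x_k,u_k),\qquad u_k=(c_k,d_k)\in U=[0,1]\times\{0,\dots,p\}.$$
A sequence $\mathbf u$ is *admissible* if any two switches of its mode are at least $\Delta$ steps apart. Write $z_k(\mathbf u)=(x_k,u_k)$ for its state-input *pairs*. Its value and its *gap* are
$$v(\mathbf u)=\sum_{k\ge0}\gamma^k\rho(z_k(\mathbf u)),\qquad g(\mathbf u)=v^*_\Delta-v(\mathbf u),$$
where $\gamma\in(0,1)$ and $v^*_\Delta$ is the supremum of $v$ over admissible sequences.

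The distance between two pairs with the same mode is $\ell(z,z')=\|x-x'\|+|c-c'|$. Between different modes it is infinite. We keep the assumptions of [1], with known $L_f,L_\rho>0$.

**Assumption 1.** (i) $\rho$ takes values in $[0,1]$. (ii) With respect to $\ell$, $f$ is $L_f$-Lipschitz and $\rho$ is $L_\rho$-Lipschitz. (iii) $\theta:=\gamma L_f<1$.

A *call* at a pair $z$ returns $f(z)$ and $\rho(z)$. As in [1], computation is measured in calls. A planner is *$\varepsilon$-valid* if, for every $(f,\rho)$ on $X$ satisfying Assumption 1, it stops and returns an admissible sequence with gap at most $\varepsilon$. A randomized planner need only achieve this gap with probability $2/3$. Calls may be made at any pair.

For the lower bounds, we say that a problem has *margin* $\eta\in(0,1]$ if
$$\rho\le1-\eta,\qquad(1+\eta)\operatorname{Lip}(f)\le L_f,\qquad(1+\eta)\operatorname{Lip}(\rho)+\eta\le L_\rho .$$
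A margin exists whenever $\sup\rho<1$ and both Lipschitz constants are strictly overestimated. The lower bound of [10] has a similar requirement. Some such condition is needed: if $\rho\equiv1$, simulating a single sequence already certifies it.

Put $G=1/(1-\gamma)$ and $L=L_\rho/(1-\theta)$. For a fixed $\mathbf u$, let $J_k(z)$ be the discounted return of the pair $z$ followed by $u_{k+1},u_{k+2},\dots$

**Lemma 2.** *Each $J_k$ is $L$-Lipschitz. If $(f',\rho')$ also satisfies Assumption 1, and $z_k=z_k(\mathbf u)$ are the pairs generated by $f$, then*
$$|v'(\mathbf u)-v(\mathbf u)|\le\sum_k\gamma^k\min\{G,\ |\rho'(z_k)-\rho(z_k)|+\gamma L\|f'(z_k)-f(z_k)\|\}.\tag{1}$$

*Proof.* After $j$ steps a distance has grown by at most $L_f^j$, so $J_k$ has Lipschitz constant $\sum_jL_\rho\theta^j=L$. Next, telescope:
$$v'(\mathbf u)-v(\mathbf u)=\sum_k\gamma^k\big[J'_k(z_k)-\rho(z_k)-\gamma J'_{k+1}(z_{k+1})\big].$$
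Each bracket is a difference of two numbers in $[0,G]$. The other bound in (1) follows from $J'_k(z_k)=\rho'(z_k)+\gamma J'_{k+1}(f'(z_k),u_{k+1})$. ∎

Let $W_k$ count the admissible mode words of length $k$. Separating the words that end in a switch gives $W_k=W_{k-1}+pW_{k-\Delta}$ for $k>\Delta$. By induction,
$$W_k=\Theta(\lambda_\Delta^k),\quad\text{where }\lambda_\Delta\ge1\text{ solves }\lambda^\Delta=\lambda^{\Delta-1}+p.\tag{2}$$
Suffixes of admissible words are admissible. Hence a uniformly random admissible word has any given prefix of length $k$ with probability $O(\lambda_\Delta^{-k})$.

Below, $C$ denotes constants that depend only on $m$, the norm, $p,\gamma,L_f,L_\rho$, and on $\eta$ where a margin is assumed. They do not depend on $\Delta$, $\varepsilon$, or the particular problem.

## III. COP with a dwell-time constraint

A *cell* is a half-open dyadic cube in $\mathbb R^{m+1}$ of side $t\in\{1,\frac12,\frac14,\dots\}$, together with a mode. Its diameter is $\kappa t$, where $\kappa\ge1$ depends on the norm. We often use that, for fixed $A$, a set of diameter at most $At$ meets a bounded number of cells of side $t$.

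A timer $\sigma$ records the last mode and how long it must still be held. Write $U(\sigma)$ for the inputs it allows and $\sigma^+$ for its update. The algorithm stores the set $\mathcal D$ of pairs called so far, a horizon $D$, and a *credit* for each cell. Initially $\mathcal D=\emptyset$, $D=1$, and all credits are zero. It repeats three stages.

*(a) Optimistic values:* Set $V_D=G$, and for $k<D$ set
$$V_k(x,\sigma)=\max_{u\in U(\sigma)}\min\Big\{G,\ \min_{z\in\mathcal D}\big[\rho(z)+\gamma V_{k+1}(f(z),\sigma^+)+L\,\ell((x,u),z)\big]\Big\}.\tag{3}$$
This is the construction of [6], with a timer added. It is needed only at $x_0$ and at the stored successor states. For each mode the maximand is piecewise linear in $c$, so the maximum can be found exactly.

*(b) Path selection:* Start at $y_0=x_0$. For $k=0,\dots,D-1$, let $u_k$ attain (3) at $y_k$ and the current timer, and put $\zeta_k=(y_k,u_k)$.

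- If $\zeta_k\in\mathcal D$, set $t_k=0$ and $\bar\zeta_k=\zeta_k$.
- Otherwise let $E_k$ be the largest cell that contains $\zeta_k$ and misses $\mathcal D$, and let $t_k$ be its side. If $t_k=1$, end the path. If $t_k<1$, choose $\bar\zeta_k\in\mathcal D$ in the parent of $E_k$.

Unless the path has ended, continue from $y_{k+1}=f(\bar\zeta_k)$. This needs no call, and $\ell(\zeta_k,\bar\zeta_k)\le2\kappa t_k$. Holding the last input forever gives an admissible sequence $\mathbf u$. Let $S=\sum_k\gamma^kt_k$, summed over all visited steps.

*(c) Announcing or crediting:* If $S\le\gamma^D$, announce $\mathbf u$ with guarantee $\Gamma\gamma^D$, where $\Gamma=4\kappa L+G$, and increase $D$ by one. Otherwise, add credit $\gamma^kt_k/S$ to each $E_k$. For each cell whose credit has just reached or passed $1$, call the model at one $\zeta_k$ for which $E_k$ is that cell.

When the budget runs out, the last announced sequence is returned.

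*Example:* Take $\gamma=\frac12$, $D=4$, and a path with sides $\frac18,\frac14,1$. Then $S=\frac12$, and the three cells receive credits $\frac14,\frac14,\frac12$. If the last cell already held $\frac12$ and the others held nothing, the only call is at $\zeta_2$.

## IV. Analysis

We first check the guarantees announced by the algorithm. We then define the complexity measure, find its range, and prove the matching bounds.

**Lemma 3.** *In every iteration, $g(\mathbf u)\le\Gamma\max\{S,\gamma^D\}$.*

*Proof.* By Lemma 2 and backward induction, $V_k(x,\sigma)$ bounds the return of every sequence admissible from $(x,\sigma)$. Let $K$ be the step with $t_K=1$, or $K=D$ if there is none. Taking $z=\bar\zeta_k$ in (3) gives
$$v^*_\Delta\le\sum_{k<K}\gamma^k\big(\rho(\bar\zeta_k)+2\kappa Lt_k\big)+\gamma^KG.$$
For $k<K$, Lemma 2 also gives $J_k(\zeta_k)\ge\rho(\bar\zeta_k)+\gamma J_{k+1}(y_{k+1},u_{k+1})-2\kappa Lt_k$. Therefore
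$$v(\mathbf u)\ge\sum_{k<K}\gamma^k\big(\rho(\bar\zeta_k)-2\kappa Lt_k\big).$$
Subtract, and use $\gamma^K\le\max\{S,\gamma^D\}$. ∎

A *tree* is a finite family $\mathcal T$ of cells that contains the parent of each member of side less than $1$. Let $w_{\mathcal T}(z)$ be the side of the smallest member containing $z$, or $1$ if there is none. Put
$$\delta_{\mathcal T}(\mathbf u)=\sum_{k\ge0}\gamma^kw_{\mathcal T}(z_k(\mathbf u)).$$

**Definition 4.** $\mathcal N(\varepsilon)$ is the smallest size of a tree such that $\delta_{\mathcal T}(\mathbf u)\le g(\mathbf u)+\varepsilon$ for all admissible $\mathbf u$.

Each trajectory must thus be resolved only as finely as its own gap requires. The dwell time enters through the admissible sequences and their gaps. The next lemma shows that a constant factor in the defining inequality changes the size by at most a constant factor.

**Lemma 5.** *For each $a>0$ and each tree $\mathcal T$, there is a tree $\mathcal T'$ with $\delta_{\mathcal T'}\le a\,\delta_{\mathcal T}$ and $|\mathcal T'|\le C_a(|\mathcal T|+1)$. Here $C_a$ depends on $a$ and on the same parameters as $C$.*

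*Proof.* Choose $h$ with $2^{-h}\le a/2$ and $\gamma^hG\le a/2$. Add every unit cell that can be reached within $h$ steps from $x_0$, or from a pair in a unit cell of $\mathcal T$. For a given starting cell and mode word, the reachable pairs form a set of bounded diameter. So at most $C_a(|\mathcal T|+1)$ cells are added. Then add $h$ generations of descendants below every cell.

Given $\mathbf u$, let $K\le\infty$ be the first step whose pair lies in no cell of $\mathcal T$. For $k<K+h$ we have $w_{\mathcal T'}(z_k)\le2^{-h}w_{\mathcal T}(z_k)$. The remaining steps contribute at most $\gamma^{K+h}G\le\frac a2\gamma^K\le\frac a2\delta_{\mathcal T}(\mathbf u)$. ∎

**Theorem 6.** *Under Assumption 1, every problem satisfies, for $\varepsilon\le\frac12$,*
$$\log_2(1/\varepsilon)\le\mathcal N(\varepsilon)=O(\varepsilon^{-(m+1)}).$$
*The order $\log(1/\varepsilon)$, and every order $\varepsilon^{-\beta}$ with $0<\beta\le m+1$, is attained by a problem with a margin.*

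*Proof.* A sequence with gap below $\varepsilon$ starts in a cell of side below $2\varepsilon$. This cell and its ancestors give the lower bound.

Let $b=\sup_u\|f(x_0,u)-x_0\|$ and $\bar L=\max\{1,L_f\}$, so that $\|x_k-x_0\|\le bk\bar L^k$. Fix $\chi\in(\gamma\bar L,1)$ and put $s_k=\varepsilon(\chi/\gamma)^k$. For each $k$, take all cells of side at least $s_k$ that contain a pair reachable at step $k$. This tree has $\delta_{\mathcal T}\le2\varepsilon/(1-\chi)$. Its size is at most
$$C\sum_k(1+bk)^m\bar L^{km}s_k^{-(m+1)}=O(\varepsilon^{-(m+1)}).$$
Lemma 5 gives the upper bound, with a constant that also depends on $b$.

For attainment, choose a Cantor set or interval $F\subseteq[0,1]$ that contains $0$ and has covering numbers $\Theta(t^{-\beta/(m+1)})$. With $X=[0,1]^m$, $x_0=0$ and $a>0$ small, set
$$f(x,u)=a(c,x^1,\dots,x^{m-1}),\qquad\rho=\tfrac12-a\operatorname{dist}(c,F).$$
Let $\Pi=aF\times\dots\times a^mF\times F\times\{0,\dots,p\}$. Each point of $\Pi$ is the pair at step $m$ of an optimal sequence. For small $\varepsilon$ it must therefore lie in a cell of side at most $\varepsilon\gamma^{-m}$, which gives $\mathcal N=\Omega(\varepsilon^{-\beta})$.

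Conversely, $\sum_k\gamma^k\ell(z_k,\Pi)=O(g(\mathbf u))$. The cells of each side $t\ge\varepsilon$ within distance $t$ of $\Pi$ thus form a tree with $\delta_{\mathcal T}=O(g+\varepsilon)$ and size $O(\varepsilon^{-\beta})$. Apply Lemma 5. For $F=\{0\}$, the same tree has size $O(\log(1/\varepsilon))$. ∎

We now prepare the lower bounds. As in [9], [10], the problem is modified where the planner has not looked. Here the modification also changes the dynamics.

Fix a problem with margin $\eta$ and a power of two $B\ge2+2/\eta$. Put $\bar r=1/(2B)$. For $r\le\bar r$, define in $\mathbb R^{m+1}\times\{0,\dots,p\}$ the *shell* and the *widened shell*
$$\mathcal A(z,r)=\{r<\ell(\cdot,z)<Br\},\qquad\mathcal A^+(z,r)=\{r/2\le\ell(\cdot,z)\le2Br\}.$$
If a planner returns $\hat{\mathbf u}$, let $\omega$ be the measure that puts mass $\gamma^k$ at $z_k(\hat{\mathbf u})$ for each $k$. Its total mass is $G$.

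**Lemma 7.** *Let $\mathbf u$ be admissible, and let $\mathcal A_k=\mathcal A(z_k(\mathbf u),r_k)$, $k\in I$, be finitely many disjoint shells. Run an $\varepsilon$-valid planner on the problem. With probability at least $2/3$, and surely if the planner is deterministic, either a call falls in one of the shells or*
$$\eta\sum_{k\in I}\gamma^kr_k\le g(\mathbf u)+\varepsilon+2(L+1)\sum_{k\in I}r_k\,\omega(\mathcal A_k).\tag{4}$$

*Proof.* Consider one shell, with radius $r$ and center $z^\circ=(x^\circ,c^\circ,d^\circ)$. Assume $c^\circ\le\frac12$; the other case is its mirror image. Define
$$\phi(z)=\max\big\{0,\ \min\{2(c-c^\circ-r),\ 2r,\ \eta(Br-\ell(z,z^\circ))\}\big\},\qquad\Psi(z)=(x,c-\phi(z),d).$$
These maps have four properties.

1. The function $\phi$ is $2$-Lipschitz and vanishes outside the shell.
2. The map $\Psi$ is $(1+\eta)$-Lipschitz. Indeed, $c-\phi$ is built by minima and maxima from functions that each change by at most $|c-c'|+\eta\ell(z,z')$.
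3. For fixed $(x,d)$, the map $c\mapsto c-\phi$ sends $[0,1]$ onto itself. Where $\phi>0$ we have $\phi\le c-c^\circ$, so the image lies in $[0,1]$. The map is continuous, and it fixes $0$ and $1$ because $Br\le\frac12$.
4. At $z'=(x^\circ,c^\circ+2r,d^\circ)$ we have $\phi(z')=2r$ and $\Psi(z')=z^\circ$.

Use this construction on every shell, with $\Psi$ the identity and $\phi=0$ elsewhere. The shells are open and disjoint, so a segment joining two of them contains a point outside all shells. Splitting the segment there shows that the Lipschitz bounds persist. Property 3 persists as well, by continuity.

By the margin, the problem
$$f'=f\circ\Psi,\qquad\rho'=\rho\circ\Psi+\eta\phi/2$$
satisfies Assumption 1. It agrees with the original problem outside the shells.

Replace each pair of $\mathbf u$ by a preimage under $\Psi$, using property 4 when $k\in I$. The modes are unchanged, and under $f'$ the new inputs reproduce the original states. So the optimal value of the new problem is at least $v(\mathbf u)+\eta\sum_I\gamma^kr_k$.

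On the other hand, $|\rho'-\rho|+\gamma L\|f'-f\|\le(L+1)\phi$. By (1),
$$v'(\hat{\mathbf u})\le v^*_\Delta+2(L+1)\sum_Ir_k\,\omega(\mathcal A_k).$$
Run the planner on both problems with the same random seed. If the run on the original problem makes no call in the shells, the two runs coincide. Success on the new problem then implies (4). ∎

**Theorem 8.** *Let Assumption 1 hold and let $0<\varepsilon\le\frac12$.*

*(a) COP$\Delta$ announces a guarantee of at most $\varepsilon$ after at most $C\mathcal N(\varepsilon)$ calls.*

*(b) If the problem has margin $\eta$ and a deterministic $\varepsilon$-valid planner makes $n$ calls on it, then $\mathcal N(\varepsilon)\le C(n+1)$.*

*(c) If the problem has margin $\eta$ and a randomized $\varepsilon$-valid planner makes $n$ calls on it in expectation, then $\mathcal N(\varepsilon)\le C(n+1)\log(1/\varepsilon)$.*

*Proof of (a).* By Lemma 5, there is a tree $\mathcal T$ of size at most $C\mathcal N(\varepsilon)$ with $\delta_{\mathcal T}\le\frac{\gamma}{8\Gamma}(g+\varepsilon)$. Consider a crediting iteration that precedes the required announcement. In it, $S>\gamma^D$ and $\Gamma\gamma^{D-1}>\varepsilon$. With Lemma 3 this gives $g(\mathbf u)+\varepsilon\le2\Gamma S/\gamma$, and so
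$$\delta_{\mathcal T}(\mathbf u)\le S/4.\tag{5}$$

Let $x_k$ be the true states under $\mathbf u$, and let $e_k=\|x_k-y_k\|$. Then $e_0=0$ and $e_{k+1}\le L_f(e_k+2\kappa t_k)$ along the path. Summing over the visited steps gives
$$\sum_k\gamma^ke_k\le\frac{2\kappa S}{1-\theta}.\tag{6}$$

Put $A=8\kappa/(1-\theta)$. By (5), the steps with $w_{\mathcal T}(z_k(\mathbf u))\ge t_k$ receive total credit at most $\frac14$. By (6), so do the steps with $e_k>At_k$. At any other step, $z_k(\mathbf u)$ lies in a member of $\mathcal T$ of side $t_k$, and this member is within distance $At_k$ of $E_k$.

Call a cell of side $t$ *good* if it is within distance $At$ of a member of $\mathcal T$ of the same side. There are at most $C|\mathcal T|$ good cells, and each crediting iteration gives them credit at least $\frac12$.

No cell ever accumulates credit $2$. It gains at most $1$ per iteration, and once it reaches $1$ it contains a called pair and is never credited again. Hence there are at most $C|\mathcal T|$ crediting iterations. All other iterations increase $D$, so the announcement is reached. Each call uses a different cell with credit at least $1$, so the calls number at most the crediting iterations. ∎

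*Proof of (b) and (c).* In this proof, let $D$ be the least integer with $(L+1)G\gamma^D\le\varepsilon$. Then $D\le C\log(1/\varepsilon)$.

*Step 1: $D\le C(n+1)$.* Take $\mathbf u$ with $g(\mathbf u)\le\varepsilon$. Consider the shells around $z_0(\mathbf u)$ with radii $B^{-i}/2\ge4\varepsilon/\eta$, $i\ge1$. They are disjoint, and their number is $N_0\ge\log_B(1/\varepsilon)-C$.

Apply Lemma 7 to each shell separately. With probability at least $2/3$, the shell contains a call or has $\omega$-mass at least $\eta/(4(L+1))$. Summing over the shells gives $\frac23N_0\le n+4(L+1)G/\eta$, which proves the claim.

*Step 2: a finite test set.* We construct a finite set $Q$ with the following property. Suppose that, in Lemma 7, $I\subseteq\{0,\dots,D-1\}$, all $r_k\ge\varepsilon$, and all the widened shells miss $Q$. Then
$$\eta\sum_{k\in I}\gamma^kr_k\le g(\mathbf u)+2\varepsilon.\tag{7}$$
Call the *record* of a run the list of its calls together with the first $D$ pairs of its output. If the record misses the shells, the last term of (4) is at most $\varepsilon$. For a deterministic planner, we can therefore take $Q$ to be the record, and $|Q|\le n+D$.

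For a randomized planner, let $\mu$ be the expected counting measure of the record. Its mass is $n+D$. A shell of radius $r$ meets at most a constant number $C_0$ of cells with side in $(r/(4\kappa),r/(2\kappa)]$, and these cells lie in the widened shell.

Call a cell *heavy* if its side is at least $\varepsilon/(4\kappa)$ and its $\mu$-mass is at least $1/(2C_0D)$. Let $Q$ contain one point from each minimal heavy cell. These cells are disjoint, so $|Q|\le2C_0D(n+D)$. Every heavy cell meets $Q$.

If the widened shells miss $Q$, the shells thus have total $\mu$-mass at most $\frac12$. The record then misses them with probability at least $\frac12$. This event intersects the event of Lemma 7, and (7) follows.

By Step 1, it remains to prove $\mathcal N(\varepsilon)\le C(|Q|+1)$.

*Step 3: a local scale.* Call a pair $z$ *exposed* if $\mathcal A^+(z,r)$ misses $Q$ for some power of two $r\in[\varepsilon,\bar r]$. Let $r(z)$ be the largest such $r$. For the other pairs, put $r(z)=\varepsilon$. We claim that every admissible $\mathbf u$ satisfies
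$$\sum_{k\ge0}\gamma^kr(z_k(\mathbf u))\le C(g(\mathbf u)+\varepsilon).\tag{8}$$

First, let $z,z'$ be exposed, with scales $r$ and $r'\le r/(16B)$. Their shells are disjoint. Otherwise $z'$ would be within $Br'\le r/16$ of $\mathcal A(z,r)$. The closed ball of radius $r/4$ around $z'$ would then lie in $\mathcal A^+(z,r)$ and miss $Q$. This ball contains $\mathcal A^+(z',r/(8B))$, contradicting the maximality of $r'$.

Now group the exposed steps $k<D$ by the index $\lfloor\log_{16B}(1/r(z_k))\rfloor$, and keep the earliest step of each group. The sum of $\gamma^kr(z_k)$ over a group is at most $16BG$ times the term that is kept. Kept steps with even index have disjoint shells, and so do those with odd index. Apply (7) to these two families. The steps that are not exposed, or have $k\ge D$, contribute at most $C\varepsilon$. This proves (8).

*Step 4: the tree and its size.* Select each cell of side $t\le\bar r$ that contains a pair $z$ with $16B\,r(z)\le t$. Let $\mathcal T$ consist of the selected cells and their ancestors. Then $w_{\mathcal T}(z)\le Cr(z)$ for all pairs $z$. By (8) and Lemma 5, $\mathcal N(\varepsilon)\le C(|\mathcal T|+1)$. Ancestors of side at most $\bar r$ are themselves selected, so it suffices to count the selected cells.

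Take a selected cell, with its $t$ and $z$. Both $t$ and $t/(8B)$ exceed $r(z)$, so both of the corresponding widened shells meet $Q$. Hence there are $q,q'\in Q$ with
$$t/2\le\ell(q,z)\le2Bt,\qquad\ell(q',z)\le t/4.\tag{9}$$

We count such configurations by a standard net argument, related to well-separated pair decompositions [13]. Choose nested sets $Q_2\subseteq Q_1\subseteq Q_{1/2}\subseteq\cdots$, where $Q_s$ is a maximal subset of $Q$ with mutual distances greater than $s$.

Replace $q$ and $q'$ by points of $Q_{t/16}$ within distance $t/16$ of them. By (9), the two new points are distinct and at most $4Bt$ apart. So one of them belongs to $Q_{t/16}\setminus Q_{4Bt}$. Charge the cell to this point, which is within $3Bt$ of the cell.

Since the nets are nested, a point belongs to $Q_{t/16}\setminus Q_{4Bt}$ for at most $\log_2(64B)$ values of $t$. For each of these, it is charged by at most $C$ cells. Thus $|\mathcal T|\le C|Q|$. ∎

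Let us compare with [1]. OPHIS$\Delta$ bounds its gap by the smallest diameter that it has expanded. If it is stopped when this diameter is at most $\varepsilon$, it is a deterministic $\varepsilon$-valid planner. On every problem with a margin, COP$\Delta$ therefore needs at most a constant times as many calls, whatever the value of $\mathcal K$. This comparison concerns guaranteed accuracy. A planner may happen on a good sequence before it can certify it.

*Convergence rate for COP$\Delta$:* By Theorems 6 and 8, the gap certified with $n$ calls is:

a) $O(n^{-1/(m+1)})$ on every problem satisfying Assumption 1;

b) $O(n^{-1/\beta})$ if $\mathcal N(\varepsilon)=\Theta(\varepsilon^{-\beta})$, and with a margin no deterministic planner certifies a better order;

c) $e^{-\Omega(n)}$ if $\mathcal N(\varepsilon)=\Theta(\log(1/\varepsilon))$.

For a fixed problem, a) is already asymptotically smaller than every bound of [1] with $\mathcal K>1$. Our constants, however, grow with $m$.

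To cover high dimensions, fix $\gamma,L_f,L_\rho,p,\Delta$. Let $R_n$ be the smallest worst-case expected gap of a possibly randomized planner with at most $n$ calls. The worst case is over all dimensions, all norms, and all problems satisfying Assumption 1.

**Theorem 9.** *Let $\alpha=\frac12\log\frac1{\gamma^2L_f}$ and*
$$\mathcal E_n=\frac{\sqrt\pi\,L_\rho\,\lambda_\Delta}{2e\,\gamma\sqrt{L_f}\;\alpha^{5/4}}\,(\log n)^{3/4}\,e^{-2\sqrt{\alpha\log n}}.$$
*Then $(1-o(1))\,\mathcal E_n\le R_n\le(2+o(1))\,\mathcal E_n$ as $n\to\infty$.*

The proof is in the supplementary material. Its upper bound uses a separate deterministic planner, and its lower bound uses the $\ell_1$ norm.

The planners of [1] split intervals into $M$ parts. When their tree grows like $M^H$ with the depth $H$, the exponent in their bounds is at most $\sqrt{2\log(1/\gamma)\log n}$. The exponent in Theorem 9 is strictly larger, because $\gamma L_f<1$. The dwell time does not affect this exponent or the power of $\log n$. It only multiplies $\mathcal E_n$ by $\lambda_\Delta/(p+1)$ relative to the unconstrained case.

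## V. Examples

### A. Effect of the dwell time on a fixed system

On an individual problem, the dwell time can change the exponent. Take $X=[0,1]$ with the absolute value as norm, $x_0=0$, $p=1$, and
$$f=ax+(1-a)d,\qquad\rho=\tfrac12-ac,\qquad0<a<\min\{\tfrac12,L_f,L_\rho\}.$$
Then $g(\mathbf u)=a\sum_k\gamma^kc_k$. Let $K$ be the least integer with $(\gamma a)^K\le\varepsilon$. We show that $\mathcal N(\varepsilon)=\Theta(\lambda_\Delta^K)$.

The $W_K$ states reachable at step $K$ are at least $(1-2a)a^{K-1}$ apart. Each belongs to an optimal trajectory, so it needs a cell of side at most $\varepsilon\gamma^{-K}=O(a^K)$. This gives the lower bound.

For the upper bound, put $s_k=a^K(\gamma/2)^{\max\{K-k,0\}}$. For each $k$, take the cells of side at least $s_k$ that contain some $(x,0,d)$ with $x$ admissibly reachable at step $k$. Then $w_{\mathcal T}(z_k)\le2(c_k+s_k)$, so $\delta_{\mathcal T}=O(g+\varepsilon)$.

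The last $j$ modes determine the state within $a^j$, so $O(\lambda_\Delta^K)$ of these cells have side at least $a^K$. The smaller ones number $O(\sum_{k<K}(K-k+1)W_k)=O(\lambda_\Delta^K)$. Lemma 5 completes the argument.

By Theorem 8, the best deterministically certified rate is
$$\Theta\big(n^{-\log(1/(\gamma a))/\log\lambda_\Delta}\big),$$
and COP$\Delta$ attains it without knowing $a$.

### B. Effect of randomization

The logarithm in Theorem 8(c) cannot be removed in general. Let $p\ge1$ and $\gamma=1/\lambda_\Delta$. Given a small $\varepsilon$, let $K$ be the largest integer with $\gamma^K\ge\sqrt\varepsilon$.

The states are the admissible mode words of length below $K$, together with an absorbing sink. The system starts at the empty word. It appends the applied mode if the result is a state, and otherwise moves to the sink. Set $\rho\equiv\frac12$.

Number the words $1,2,\dots$ so that longer words come first. Place word $i$ at $(2+2/L_f)^i\in\mathbb R$, and the sink at $0$. Then $\operatorname{Lip}(f)\le L_f/2$, so the problem has a margin independent of $\varepsilon$.

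Take a tree as in Definition 4. For an edge $e=(x,d)$, let $t(e)=\sup_cw_{\mathcal T}(x,c,d)$. Along every admissible word, $\sum_{k<K}\gamma^kt(e_k)\le\varepsilon$. In particular $t(e_k)<1$, so this edge uses at least $1/t(e_k)$ cells of its own. By Cauchy–Schwarz,
$$\sum_{k<K}\gamma^{-k}/t(e_k)\ge K^2/\varepsilon.$$
Average over a uniform admissible word of length $K$. Each edge of depth $k$ has probability $O(\gamma^k)$, so $\mathcal N(\varepsilon)=\Omega(K^2/\varepsilon)$.

Now consider the following planner, with $A$ a large constant. It calls $\lceil A\gamma^k/\varepsilon\rceil$ uniform random inputs on each admissible edge of depth $k<K$, and $\lceil AG\gamma^K/\varepsilon\rceil$ on each edge of the sink. If all answers agree with the system above, it returns a constant sequence. Otherwise it runs COP$\Delta$. On the system above it makes $O(K/\varepsilon)$ calls.

To check validity, take any other problem on $X$. If all admissible values are within $\varepsilon/2$ of $G/2$, either outcome is correct. Otherwise, take a sequence that violates this, with edges $e_k$ in the system above. Let $a_k$ be the measure of the inputs on $e_k$ where the two problems disagree.

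If $a_k<1$, every input is within $a_k$ of an input where they agree. So (1) gives $\varepsilon/2\le\max\{L,G\}\sum_k\gamma^ka_k$. The disagreement is missed with probability at most $\exp(-A\sum_k\gamma^ka_k/\varepsilon)$, which is below $\frac13$ for large $A$. The planner is therefore valid, and it saves a factor $\Omega(\log(1/\varepsilon))$.

## VI. Conclusion

On each problem with a margin, $\mathcal N(\varepsilon)$ gives the deterministic cost of guaranteed planning up to a constant, and COP$\Delta$ attains this cost. Randomization can save one logarithmic factor and no more. Over all dimensions and norms, the minimax error is determined asymptotically within a factor of two. Closing that factor remains open.

## References

[1] I. Lal, C. Morărescu, J. Daafouz, L. Buşoniu, "Near-optimal control of nonlinear systems with hybrid inputs and dwell-time constraints," arXiv:2305.08760, 2023.

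[2] I. Lal, C. Morărescu, J. Daafouz, L. Buşoniu, "Optimistic planning for control of hybrid-input nonlinear systems," *Automatica*, 2023.

[3] L. Buşoniu, J. Daafouz, M. C. Bragagnolo, I.-C. Morărescu, "Planning for optimal control and performance certification in nonlinear systems with controlled or uncontrolled switches," *Automatica*, 2017.

[4] J.-F. Hren, R. Munos, "Optimistic planning of deterministic systems," EWRL, 2008.

[5] E. Leurent, O.-A. Maillard, "Monte-Carlo graph search: the value of merging similar states," ACML, 2020.

[6] L. F. Yang, C. Ni, M. Wang, "Learning to control in metric space with optimal regret," arXiv:1905.01576, 2019.

[7] S. R. Sinclair, S. Banerjee, C. L. Yu, "Adaptive discretization in online reinforcement learning," arXiv:2110.15843, 2021.

[8] A. Tirinzoni, A. Al-Marjani, E. Kaufmann, "Near instance-optimal PAC reinforcement learning for deterministic MDPs," NeurIPS, 2022.

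[9] P. Hansen, B. Jaumard, S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Mathematics of Operations Research*, 1991.

[10] F. Bachoc, T. Cesari, S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," arXiv:2102.01977, 2021.

[11] R. Zhao, "The instance-dependent price of certified Lipschitz optimization," arXiv:2612.00986, 2026.

[12] R. Fagin, A. Lotem, M. Naor, "Optimal aggregation algorithms for middleware," *Journal of Computer and System Sciences*, 2003.

[13] P. B. Callahan, S. R. Kosaraju, "A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields," *Journal of the ACM*, 1995.

[14] C. A. Rogers, "A note on coverings," *Mathematika*, 1957.

## Supplementary material: proof of Theorem 9

Write $\lambda=\lambda_\Delta$, and put
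$$K=\sqrt{(\log n)/\alpha},\qquad\tau=e^{-2\alpha K}=(\gamma\theta)^K,\qquad I=\{k:|k-K|\le\sqrt K\log K\}.$$
Let $D$ be the least integer with $\gamma^D\le\tau$. Then $D=O(K)$, and $I\subseteq\{1,\dots,D\}$ for large $n$.

For fixed modes, the term $\gamma^{k-1}\rho(z_{k-1})$ of the value is $1$-Lipschitz in the norm
$$\|\mathbf c\|_k=\sum_{j<k}a_{k,j}|c_j|,\qquad a_{k,j}=L_\rho\gamma^j\theta^{k-1-j}.$$
A ball of radius $r$ in this norm has volume $(2r)^ke^{\alpha k(k-1)}/(k!\,L_\rho^k)$. Define
$$b_k=\frac{L_\rho\lambda k}{2e}\,e^{-\alpha(k-1)}n^{-1/k}=\frac{L_\rho\lambda e^\alpha}{2e}\,k\,\tau\,e^{-\alpha(k-K)^2/k}.$$
By Stirling's formula, a ball of radius $\xi b_k$ has volume
$$\Theta\big((\xi\lambda)^k/(n\sqrt k)\big).\tag{10}$$
On $I$ we have $(k-K)^2/k=(k-K)^2/K+o(1)$. Comparison with a Gaussian integral gives
$$\sum_{k\in I}b_k\sim\frac{L_\rho\lambda e^\alpha}{2e}\,K\tau\sqrt{\pi K/\alpha}=\mathcal E_n.\tag{11}$$
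In particular, $K\tau=o(\mathcal E_n)$.

*Upper bound.* Fix $\xi>1$. We build a separate cover of $[0,1]^k$ for each $k\le D$.

A uniform grid with $\lceil ka_{k,j}/\tau\rceil$ points in coordinate $j$ has covering radius at most $\tau$. The logarithm of its size is at most $H_k+O(K\log K)$, where
$$H_k=\sum_{j<k}\max\{0,\log(\gamma^j\theta^{k-1-j}/\tau)\}.$$
Let $\nu=\min\{\gamma,\theta\}$, and let $k_1$ be the largest $k$ with $\nu^{k-1}\ge\tau$. Since $\nu>\gamma\theta$, the ratio $k_1/K$ tends to a limit greater than $1$. For $k\le k_1$,
$$H_k=\log n-\alpha(k-K)^2+\alpha k.$$
For $k\ge k_1$ we have $H_{k+1}\le H_k$. Indeed, the products $\gamma^j\theta^{k-j}$ are the previous products times $\max\{\gamma,\theta\}$, together with $\nu^k<\tau$. Hence for $k\notin I$ the grid has at most $ne^{-\Omega(K\log^2K)}$ points, and we use it as the cover.

For $k\in I$ we use random covering, as in [14]. The half-widths $\xi b_k/a_{k,j}=O(K\tau\nu^{-k})$ are below $1/k$ for large $n$. Draw centers uniformly from $[-1/k,1+1/k]^k$, which has volume at most $e^2$.

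The grid has $e^{O(K^2)}$ points. By (10) and a union bound, some $O(K^{5/2}n(\xi\lambda)^{-k})$ centers cover it with radius $\xi b_k$. Projecting the centers onto $[0,1]^k$ does not increase these distances. The result is a cover of radius $\xi b_k+\tau$.

Simulate each center with each admissible mode word of length $k$. By (2), this takes $ne^{-\Omega(K)}\le n$ calls in total. Estimate each of the first $D$ terms of $v(\mathbf u)$ by its value at a nearest center with the same modes. The total error is at most $\xi\sum_Ib_k+O(K\tau)$, uniformly in $\mathbf u$.

The estimate takes finitely many values, so it has an admissible maximizer. The gap of this maximizer is at most twice the error. Use (11) and let $\xi\downarrow1$.

*Lower bound.* Fix $\xi\in(0,1)$. Take $X=\mathbb R^D\times\mathbb R^D$ with the $\ell_1$ norm, zero initial state, and
$$f((x,y),c,d)=L_f\big((c,x^1,\dots,x^{D-1}),\ (T(d+1),y^1,\dots,y^{D-1})\big).$$
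This map is $L_f$-Lipschitz. Choose $T$ so large that pairs at steps below $D$ with different mode words, including words of different lengths, are more than $2/L_\rho$ apart. For two pairs at step $k-1$ with the same word, $L_\rho\gamma^{k-1}\ell(z,z')=\|\mathbf c-\mathbf c'\|_k$.

Draw a hidden sequence $\mathbf u^\circ$. Its first $D$ continuous inputs are independent and uniform. Its first $D$ modes form an independent uniform admissible word. Afterwards it is constant. Set
$$\rho(z)=\max_{k\in I}\max\big\{0,\ \xi b_k\gamma^{1-k}-L_\rho\,\ell(z,z_{k-1}(\mathbf u^\circ))\big\}.$$
This reward is $L_\rho$-Lipschitz. It is at most $1$ for large $n$, because $b_k\gamma^{-k}\to0$ uniformly on $I$. Moreover, $v(\mathbf u^\circ)\ge\xi\sum_Ib_k$.

Fix a pair $z$. By the choice of $T$, at most one $k\in I$ and one word of length $k$ can make $\rho(z)$ positive. The hidden word has this prefix with probability $O(\lambda^{-k})$. The hidden inputs must also fall in a $\|\cdot\|_k$-ball of radius $\xi b_k$ determined by $z$. By (10),
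$$\Pr[\rho(z)>0]=O(\xi^k/n)=o(1/n),$$
uniformly in $z$.

Run any planner on the zero reward, and list its calls and the first $D$ pairs of its output. This list has at most $n+D$ entries and is independent of $\mathbf u^\circ$. With probability $1-o(1)$, $\rho$ vanishes on all of them. The planner then returns the same sequence under $\rho$, and that sequence has value at most $G\tau$.

By (11), the expected gap is at least $(\xi-o(1))\mathcal E_n$ for some $\mathbf u^\circ$. Let $\xi\uparrow1$. ∎
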